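# Clock-SARAH: What Step-Size Adaptivity Is Worth for Stochastic Recursive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

*AI-SARAH* rests on two premises: the step-size should change at every inner iteration, and it should grow where the objective flattens. We determine what each is worth on smooth convex finite sums. After $K$ outer loops of $m$ steps, the optimal worst-case error of *SARAH* has order $1/(Km^{1/3})$ with a constant step-size. Until $K$ reaches order $\log\log m$, it has order $m^{-1+(2/3)^K}$ with one step-size per loop, and $m^{-1+2^{-K}}$ with one per iteration. In particular, tuned constant-step *SARAH* costs $\Theta(n+n^{2/3}/\epsilon)$ gradients, polynomially more than *SVRG*. Step-sizes that follow local smoothness have no worst-case rate at all when $m$ is fixed. They attain the rate of gradient flow if the full gradient is recomputed whenever the sum of the step-sizes doubles.

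## 1. Introduction

Our subject is the finite-sum problem
$$\min_{w\in\mathbb R^d}\Big[P(w)=\tfrac1n\textstyle\sum_{i=1}^n f_i(w)\Big],\qquad n\ge2. \tag{1}$$
Unless stated otherwise, every $f_i$ is convex and $L$-smooth. A minimizer $w^*$ lies within distance $R$ of the starting point $\tilde w_0$, and $P^*=P(w^*)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

Shi et al. (2021) argue that *SARAH* (Nguyen et al., 2017) should adapt its step-size to local smoothness, and should do so at every inner iteration rather than once per outer loop. They pose (1) for convex functions and run unregularized experiments, but their theorems assume strong convexity. We ask: **without strong convexity, how much does *SARAH* gain from each of these freedoms?**

### 1.1 Main Contributions

The first three rows below have matching upper and lower bounds. Rows two and three are displayed for $K$ up to order $\log\log m$; Theorem 3.3 covers every $K$.

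| Step-size | Worst-case $\mathbb E[P(\tilde w_K)-P^*]$ |
|---|---|
| Best constant | $\asymp LR^2/(Km^{1/3})$ |
| Best schedule, one value per loop | $\asymp LR^2\,m^{-1+(2/3)^K}$ |
| Best schedule, one value per iteration | $\asymp LR^2\,m^{-1+2^{-K}}$ |
| Local smoothness, fixed $m$ | $+\infty$ |
| Local smoothness, *Clock-SARAH* | $\le R^2/(2\times\text{sum of all step-sizes})$ |

Up to logarithms, the second row also bounds every *adaptive* once-per-loop rule. **Changing the step-size at every iteration therefore gives a polynomial gain for each fixed $K$.**

### 1.2 Related Work

**Recursive gradients on convex problems.** Nguyen et al. (2017) bound the gradient norm, assuming that the optimality gaps stay bounded. Li et al. (2020) remove this assumption for a loopless variant. Condat & Richtárik (2025) extend that analysis and obtain linear rates under the Polyak–Łojasiewicz condition. For general convex problems, these works give no rate in function value.

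Driggs et al. (2020, Table 2) list $O(\sqrt n L/\epsilon)$ in function value for the averaged iterate of constant-step *SARAH*. By Theorem 3.1, that entry cannot hold with a constant independent of $n$.

**Other estimators.** The standard analysis of constant-step *SVRG* with averaged snapshots gives $O(n+\sqrt nLR^2/\epsilon)$ (see Reddi et al., 2016). Doubling the loop length is due to Allen-Zhu & Yuan (2016). Song et al. (2020) use a warm-up of $\log\log n$ loops in an accelerated method, whose total complexity is lower than that of the momentum-free methods studied here.

**Adaptive step-sizes.** Barzilai–Borwein rules (Tan et al., 2016; Li & Giannakis, 2019) act once per loop. Mishkin et al. (2024) analyze deterministic gradient descent with steps adapted to smoothness along the step.

**Techniques.** Our potential has the form used for gradient descent by Taylor & Bach (2019). Inequality (8) follows Nguyen et al. (2017), and the confinement of the iterates to a ball follows Shi et al. (2021). Lower bounds from long linear pieces go back to Drori & Teboulle (2014). Grimmer & Shen (2026) combine such pieces with additive noise for *SGD*. In our constructions, a single error is integrated for the rest of the loop.

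## 2. Motivation

Shi et al. motivate adaptivity by objectives that are sharp at first and flat later. The following heuristic suggests that this is the worst geometry for a recursive gradient.

Suppose the iterate enters a region of curvature $L$ with a gradient of size $G$. It crosses the region in about $1/(\eta L)$ steps, each adding noise of size $\eta LG$. It leaves with an error of size $\sqrt{\eta L}\,G$ in its gradient estimate.

In a flat region all sampled gradient differences vanish, so nothing corrects this error. By the end of the loop, it has carried the iterate a distance $\eta m\sqrt{\eta L}\,G$. For $G=LR$, this exceeds $R$ once $\eta L>m^{-2/3}$. Enlarging the step-size in the flat region lengthens the excursion.

A sharp region that is met late does less damage. Once the step-sizes sum to $\mathcal H$, the gradient should have size at most $R/\mathcal H$. We call this sum the *clock*. **A safe step-size depends on how far the clock has run, and on how far it will run before the next full gradient.**

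## 3. Theoretical Analysis

We state the results here and prove them in Appendix A. Sampling is uniform unless stated otherwise.

**Algorithm 1: *SARAH* with variable step-size.** For $k=1,\dots,K$:

1. Set $w_0=\tilde w_{k-1}$ and $v_0=\nabla P(w_0)$.
2. For $t=0,\dots,m-1$, choose $\eta_t$, then sample $i$ with probability $p_i$, and set
$$w_{t+1}=w_t-\eta_tv_t,\qquad v_{t+1}=v_t+\frac{\nabla f_i(w_{t+1})-\nabla f_i(w_t)}{np_i}. \tag{2}$$
3. Set $\tilde w_k=w_m$.

A *schedule* prescribes all $Km$ step-sizes in $[0,1/L]$. Its error $\mathcal E$ is the supremum of $\mathbb E[P(\tilde w_K)-P^*]$ over problems (1) with given $n,L,R$.

**Theorem 3.1 (constant step-size).** *Let $\eta_t\equiv\eta$. If $0<\eta\le 1/(32L)$, then*
$$\mathbb E[P(\tilde w_K)-P^*]\le\frac{R^2}{\eta mK}+\frac{2\eta^2Lm\,\|\nabla P(\tilde w_0)\|^2}{K}.$$
*For every $\eta\le1/L$,*
$$\mathcal E\gtrsim LR^2\,\frac{1+(\eta L)^3m^2}{1+\eta LmK}.$$
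*The lower bound also holds if the output is the average of all iterates, or if each loop restarts from a uniformly random inner iterate.*

Since $\|\nabla P(\tilde w_0)\|\le LR$, the bounds match whenever $\eta LmK\ge1$.

**Corollary 3.2.** *The best constant step-size gives $\mathcal E\asymp LR^2/(Km^{1/3})$. With $\eta$, $m$ and $K\ge1$ tuned, reaching $\mathcal E\le\epsilon$ costs $\Theta(n+n^{2/3}LR^2/\epsilon)$ component gradients.*

On nonconvex sums, the familiar bounds are $\sqrt n$ for recursive gradients (Fang et al., 2018) and $n^{2/3}$ for *SVRG* (Reddi et al., 2016). For convex function values, the two exponents trade places.

For $m\ge2$, put $K_\lambda=\lfloor\log_{1/\lambda}\log_2m\rfloor$.

**Theorem 3.3 (optimal schedules).** *Let $\lambda=2/3$ for schedules that are constant within each loop, and $\lambda=1/2$ for unrestricted schedules. For all $m\ge2$ and $K\ge1$,*
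$$\inf_{\text{schedules}}\mathcal E\asymp\frac{LR^2\,m^{-1+\lambda^K}}{1+(K-K_\lambda)_+}.$$

The optimal schedules are explicit (Appendix A.2). With $m=n$, either kind costs $O(n\log\log n+LR^2/\epsilon)$ gradients. After two loops, the errors are of order $m^{-5/9}$ and $m^{-3/4}$, respectively. Adaptivity does not close this gap.

**Theorem 3.4 (adapting once per loop).** *There is a universal $C$ such that, for $1\le K\le K_{2/3}$, a single problem (1) has the following property. Every rule that chooses one step-size in $[0,1/L]$ at the start of each loop satisfies*
$$\mathbb E[P(\tilde w_K)-P^*]\gtrsim LR^2\,m^{-1+(2/3)^K}/\log^Cm.$$
*The rule may use the entire history and may know the problem.*

This includes Barzilai–Borwein steps capped at $1/L$.

## 4. Clock-SARAH

### 4.1 Local Step-size with a Fixed Loop Size

For twice continuously differentiable $f_i$, a point $w$ and a direction $v$, let
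$$\Lambda_i(\alpha)=\max_{0\le s\le\alpha}\|\nabla^2f_i(w-sv)\|.$$
For uniform sampling, put $\Lambda=\max_i\Lambda_i$. For importance sampling, put $\Lambda=\frac1n\sum_i\Lambda_i$ and take $p_i\propto\Lambda_i(\eta_t)$, or uniform if all of these vanish. The *local step-size* is
$$\alpha_c(w,v)=\sup\{\alpha\ge0:\ \alpha\Lambda(\alpha)\le c\}.$$

With uniform sampling, *Theoretical-AI-SARAH* of Shi et al. takes $\eta_t=\alpha_1(w_t,v_t)$. It restarts from $w_t$, $0\le t\le m$, with probability proportional to $\eta_t$.

**Theorem 4.1.** *Fix $c\in(0,1]$, $m>\lceil8/c\rceil$, $K\ge1$ and $B>0$. Run Algorithm 1 with $\eta_t=\alpha_c(w_t,v_t)$, restarting either from $w_m$ or as in Theoretical-AI-SARAH. There is a problem with $n=2$, $d=3$ and $L=R=5$ on which*
$$P(\tilde w_K)-P^*\ge B\quad\text{and}\quad\|\nabla P(\tilde w_K)\|\ge\tfrac12$$
*with probability at least a positive constant that depends only on $c$.*

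### 4.2 Restarting by the Clock

The local step-size becomes safe when the clock, instead of the iteration count, ends each loop. Assume $\nabla P(\tilde w_0)\ne0$.

**Algorithm 2: *Clock-SARAH*.** Set $\mathcal H_1=\alpha_{1/32}(\tilde w_0,\nabla P(\tilde w_0))$ and $\tilde w_1=\tilde w_0-\mathcal H_1\nabla P(\tilde w_0)$. For $k=2,3,\dots$:

1. Set $w_0=\tilde w_{k-1}$ and $v_0=\nabla P(w_0)$.
2. Until the step-sizes of this loop sum to $\mathcal H_{k-1}$, perform (2) with
$$\eta_t=\min\Big\{\alpha_{1/32}(w_t,v_t),\ \mathcal H_{k-1}-\textstyle\sum_{j<t}\eta_j\Big\}.$$
3. Let $\tilde w_k$ be the last iterate, and set $\mathcal H_k=2\mathcal H_{k-1}$.

Thus $\mathcal H_K$ is the sum of all step-sizes in the first $K$ loops. There is no parameter to tune.

**Theorem 4.2.** *Let the $f_i$ be convex and twice continuously differentiable, with no global smoothness assumed. Under either sampling,*
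$$\mathbb E[P(\tilde w_K)-P^*]\le\frac{R^2}{2\mathcal H_K},\qquad \mathbb E\|\nabla P(\tilde w_K)\|^2\le\frac{8R^2}{\mathcal H_K^2}.$$
*The first $K$ loops take at most $K+32\bar\Lambda\mathcal H_K$ steps, where $\bar\Lambda=\sum\eta_t\Lambda(\eta_t)/\mathcal H_K$ is the average local smoothness along the run.*

For $L$-smooth components, $\bar\Lambda\le L$ and $\mathcal H_1\ge1/(32L)$. Accuracy $\epsilon$ then takes $K=O(\log(2+LR^2/\epsilon))$ full gradients and $O(K+\bar\Lambda R^2/\epsilon)$ steps.

## 5. Conclusion

On convex problems, each freedom in the step-size of *SARAH* has its own exact exponent. Local smoothness can be exploited, but the restart rule must change with it.

Three cases remain outside our results: schedules with steps above $1/L$, lower bounds for general adaptive per-iteration rules, and the practical *AI-SARAH* step, which depends on the current sample. The counts in Theorem 4.2 exclude the cost of computing the $\Lambda_i$, as in the analysis of *Theoretical-AI-SARAH*. We report no experiments.

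## Appendix A. Technical Results and Proofs

### A.1 One Outer Loop

Consider a loop of $m$ steps (2). The step-sizes may depend on the past, but their sum $\ell>0$ must be **non-random**. Let $\mathbb E_t$ condition on everything before the sample at step $t$, including $w_{t+1}$. Write
$$g_t=\nabla P(w_t),\quad e_t=v_t-g_t,\quad \hat d_t=v_t-v_{t+1},\quad d_t=\mathbb E_t\hat d_t=g_t-g_{t+1},\quad q_t=\langle d_t,v_t\rangle,$$
$$r_t=\tfrac12\|w_t-w^*\|^2,\qquad \Delta_t=P(w_t)-P^*,\qquad G_t=\Delta_t+\langle e_t,w_t-w^*\rangle .$$
We assume, for non-random $c_t\le\frac14$, that
$$\|\hat d_t\|^2\le c_t\langle\hat d_t,v_t\rangle. \tag{3}$$

For uniform sampling, cocoercivity gives (3) whenever $\eta_tL\le c_t$.

For $\eta_t\le\alpha_c(w_t,v_t)$, (3) holds with $c_t=c$. Indeed, $\nabla f_i(w_t)-\nabla f_i(w_{t+1})=\eta_tHv_t$, where the averaged Hessian $H$ satisfies $H^2\preceq\Lambda_i(\eta_t)H$. Under either sampling, $\Lambda_i(\eta_t)/(np_i)\le\Lambda(\eta_t)$.

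**Lemma A.1.** *Fix $a\ge0$. Put $\tau_t=a+\sum_{j<t}\eta_j$, $T=a+\ell$, $\sigma^2=\mathbb E\|e_m\|^2$ and $\nu^2=\ell^{-1}\mathbb E\sum_t\eta_t\|v_t\|^2$. Then $\|v_t\|$ is nonincreasing, and*
$$\mathbb E\big[r_m+TG_m+\tfrac14T^2\|v_m\|^2\big]+\tfrac14\mathbb E\sum_t\tau_{t+1}^2q_t\le\mathbb E\big[r_0+a\Delta_0+\tfrac14a^2\|g_0\|^2\big], \tag{4}$$
$$\mathbb EG_m\le\mathbb E\Delta_0-\tfrac34\ell\nu^2, \tag{5}$$
$$\mathbb E\Delta_m\le\mathbb EG_m+\ell\sigma\nu, \tag{6}$$
$$\mathbb E\|g_m\|^2\le(\nu+\sigma)^2, \tag{7}$$
$$\sigma^2\le\mathbb E\sum_tc_tq_t\le\tfrac{c}{2-c}\,\mathbb E\|g_0\|^2,\qquad c=\max_tc_t. \tag{8}$$

*Proof.* By (3),
$$\|v_{t+1}\|^2\le\|v_t\|^2-(2-c_t)\langle\hat d_t,v_t\rangle\le\|v_t\|^2. \tag{9}$$
The error $e_t$ is a martingale starting at $0$, and its increments have conditional variance at most $c_tq_t$. With (9), this gives (8).

Jensen's inequality in (3) gives $\|d_t\|^2\le c_tq_t$. By Cauchy–Schwarz, $0\le q_t\le\frac14\|v_t\|^2$.

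The tilted function $F=P+\langle e_t,\cdot\rangle$ is convex, with $\nabla F(w_t)=v_t$ and $\nabla F(w_{t+1})=v_t-d_t$. Moreover, $G_t=F(w_t)-F(w^*)$ and $\mathbb E_tG_{t+1}=F(w_{t+1})-F(w^*)$. Convexity therefore gives
$$\mathbb E_tG_{t+1}\le G_t-\tfrac34\eta_t\|v_t\|^2,\qquad r_{t+1}\le r_t-\eta_tG_t+\tfrac12\eta_t^2\|v_t\|^2 .$$
The first inequality sums to (5). Together they give
$$\mathbb E_t[r_{t+1}+\tau_{t+1}G_{t+1}]\le r_t+\tau_tG_t-\big(\tfrac34\tau_t\eta_t+\tfrac14\eta_t^2\big)\|v_t\|^2 .$$
The coefficient in parentheses is at least $\frac14(\tau_{t+1}^2-\tau_t^2)$. Add $\frac14\tau_{t+1}^2$ times the inequality $\mathbb E_t\|v_{t+1}\|^2\le\|v_t\|^2-q_t$, and sum over $t$, to get (4).

Finally, $\mathbb E\langle e_m,w_0-w^*\rangle=0$ and $\mathbb E\|w_m-w_0\|^2\le\ell^2\nu^2$, which give (6). Monotonicity gives $\mathbb E\|v_m\|^2\le\nu^2$, hence (7). ∎

Define the potential
$$\Phi(w;T,\ell)=\tfrac12\|w-w^*\|^2+T\,(P(w)-P^*)+\tfrac18T\ell\,\|\nabla P(w)\|^2 .$$

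**Lemma A.2.**

(a) *If $w_0=\tilde w_0$, then $\mathbb E\Phi(w_m;\ell,\ell)\le R^2+2c\ell^2\|g_0\|^2$. If also $m=1$, the bound is $R^2/2$.*

(b) *If $c\le1/32$ and $\ell\le\min\{a,2\ell'\}$, then $\mathbb E\Phi(w_m;a+\ell,\ell)\le\mathbb E\Phi(w_0;a,\ell')$.*

(c) *If $c_t\le\theta\,\tau_{t+1}^2/T^2$ for all $t$, where $0<\theta<\frac14$, then $(1-4\theta)\,\mathbb E\Phi(w_m;T,2T)\le\mathbb E\Phi(w_0;a,2a)$.*

*Proof.* (a) Use (4) with $a=0$, together with $\ell|\langle e_m,w_m-w^*\rangle|\le\frac12r_m+\ell^2\|e_m\|^2$. This yields
$$\mathbb E\big[r_m+2\ell\Delta_m+\tfrac12\ell^2\|v_m\|^2\big]\le R^2+2\ell^2\sigma^2 .$$
Since $\|g_m\|^2\le2\|v_m\|^2+2\|e_m\|^2$, we get $\mathbb E\Phi\le R^2+\frac94\ell^2\sigma^2$. Now apply (8).

If $m=1$, then $w_1$ does not depend on the sample. We may replace $\hat d_0$ by $d_0$, which also satisfies (3). Then $e_1=0$, and (4) gives the claim directly.

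(b) Taking offset $0$ in (4) gives $\mathbb E[r_m+\ell G_m]\le\mathbb Er_0$. Add $a$ times (5), and use (6), (7) and $a\ge T/2$:
$$\mathbb E\Phi(w_m;T,\ell)\le\mathbb E[r_0+a\Delta_0]+T\ell\big[-\tfrac38\nu^2+\sigma\nu+\tfrac18(\nu+\sigma)^2\big].$$
Maximizing over $\nu$ bounds the bracket by $\frac{27}{16}\sigma^2$. Also $T\ell\le4a\ell'$ and $\sigma^2\le\frac1{63}\mathbb E\|g_0\|^2$. The claim follows from $\frac{27}{252}<\frac18$.

(c) Young's inequality gives
$$T\Delta_m\le TG_m+4\theta r_m+\frac{T^2\|e_m\|^2}{8\theta},\qquad(1-4\theta)\|g_m\|^2\le\|v_m\|^2+\frac{\|e_m\|^2}{4\theta}.$$
Hence
$$(1-4\theta)\,\mathbb E\Phi(w_m;T,2T)\le\mathbb E\big[r_m+TG_m+\tfrac14T^2\|v_m\|^2\big]+\tfrac{3}{16\theta}T^2\sigma^2 .$$
By (8), $T^2\sigma^2\le\theta\,\mathbb E\sum_t\tau_{t+1}^2q_t$, so (4) completes the proof. ∎

### A.2 Upper Bounds

**Proof of Theorem 3.1, upper bound.** Take $\ell=\eta m$ and $c=\eta L$. Apply Lemma A.2(a) to the first loop and (b) to the others. This gives
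$$\mathbb E\Phi(\tilde w_K;K\ell,\ell)\le R^2+2\eta L\ell^2\|\nabla P(\tilde w_0)\|^2.$$
Divide by $K\ell$. ∎

**Proof of Theorem 4.2.** The number $\mathcal H_1$ is non-random. It is finite, since otherwise $P$ would decrease linearly along an entire ray.

By (9), a loop of length $\ell$ stays within distance $\ell\|v_0\|$ of $w_0$. The Hessians are bounded on a neighborhood of this ball, so all steps but the last are bounded below. By induction, each loop has finitely many outcomes. We pad it with zero steps to a non-random number of steps.

The loop lengths are $\mathcal H_1,\mathcal H_1,2\mathcal H_1,4\mathcal H_1,\dots$. Lemma A.2(a) with $m=1$, followed by (b), gives $\mathbb E\Phi(\tilde w_K;\mathcal H_K,\mathcal H_K/2)\le R^2/2$. This proves both bounds.

Every step except the last of its loop has $\eta_t\Lambda(\eta_t)=1/32$, which gives the count. ∎

By scaling, we take $L=R=1$ for the remaining results of Section 3. Let $\ell_k$ be the sum of the step-sizes in loop $k$, and put $T_k=1+\ell_1+\dots+\ell_k$. Inside loop $k$, put $\tau_t=T_{k-1}+\sum_{j<t}\eta_j$.

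**Proof of Theorem 3.3, upper bound.** For $m<2^{11}$, use Theorem 3.1 with $\eta=1/32$. Assume $m\ge2^{11}$, and first let $K\le K_\lambda$. Set
$$\theta_k=2^{k-K}/32,\qquad T_k=(\theta_km)^{1-\lambda}\,T_{k-1}^{\lambda}.$$
Since $2^K\le\lambda^{-2K}\le\log_2^2m<m/16$, we have $\theta_1m>1$. By induction, $T_{k-1}<T_k<\theta_km$.

- For $\lambda=2/3$, take $\eta_t=(T_k-T_{k-1})/m$. Then $\eta_t\le T_k/m=\theta_kT_{k-1}^2/T_k^2$.
- For $\lambda=1/2$, let $1/\tau_t$ decrease linearly in $t$ from $1/T_{k-1}$ to $1/T_k$. Then
$$\eta_t=\frac{\tau_t\tau_{t+1}}m\Big(\frac1{T_{k-1}}-\frac1{T_k}\Big)\le\frac{\tau_{t+1}^2}{mT_{k-1}}=\theta_k\frac{\tau_{t+1}^2}{T_k^2}.$$

In both cases Lemma A.2(c) applies. We have $\prod_k(1-4\theta_k)\ge\frac34$ and $\Phi(\tilde w_0;1,2)\le\frac54$, so $\mathbb E\Phi(\tilde w_K;T_K,2T_K)\le2$. Moreover,
$$\log_2T_K=\sum_{i=0}^{K-1}(1-\lambda)\lambda^i\,(\log_2m-5-i)\ge(1-\lambda^K)\log_2m-7 .$$
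Thus $\mathcal E\le256\,m^{-1+\lambda^K}$.

For $K>K_\lambda$, first run the schedule designed for $K_\lambda$ loops. Since $m^{\lambda^{K_\lambda}}<4$, it ends at some $T\in[m/512,m/32]$. Continue with $\eta=T/m$. Lemma A.2(b) gives $\mathcal E\le2/((1+K-K_\lambda)T)$. ∎

### A.3 Lower Bounds

Let $\lfloor n/2\rfloor$ of the numbers $a_i$ equal $0$, let $\lfloor n/2\rfloor$ equal $1$, and let any remaining one equal $\frac12$. Their mean is $\frac12$ and their variance is at least $\frac16$.

Put $\phi(x)=\min\{x_+,1\}$. For $b\ge1$ and $\delta>0$, define the one-dimensional problem $\mathrm{Ramp}(b,\delta)$ by
$$f_i'(x)=a_i\phi(x)-\tfrac12+\min\{(x-1)_+,\delta\},\qquad\tilde w_0=-(b-1)/2 .$$
Its components are convex and $1$-smooth. The minimizer $x=1$ is within distance $b$ of the start. Replacing $f_i(x)$ by $b^{-2}f_i(bx)$ gives $R\le1$ and divides all gaps by $b^2$.

**Lemma A.3.** *Run Algorithm 1 on $\mathrm{Ramp}(b,\delta)$ with steps in $[0,1]$, and let $\Delta=P(\tilde w_K)-P^*$.*

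(a) *If $b\ge T_K$, then $\Delta\ge(b-T_K)/4$.*

(b) *Suppose $T_{j-1}\le b\le T_j$ with $j\le K$, and let $Z=-e_m$ in loop $j$. For given steps and samples, $Z$ does not depend on $\delta$, and*
$$\Delta\ge\delta\,\big[(T_j-b)Z_+-\delta T_K-1\big]. \tag{10}$$

(c) *Suppose also that the steps of loop $j$ are fixed at its start. Let $Q$ be the sum of $\eta_t^2$ over its steps with $b\le\tau_t\le b+1$. Conditionally on the start of the loop, $\mathbb EZ_+\gtrsim\sqrt Q$ and $\mathbb EZ^2\le\max_t\eta_t$.*

*Proof.* While the iterate is nonpositive, $v_t=-\frac12$. Interpolated linearly in the clock, it therefore reaches $0$ at time $b$. This proves (a).

In loop $j$, write $u_t=-v_t$, so that $u_0=\frac12$. Each $f_i'$ is nondecreasing and $1$-Lipschitz, so $0\le(1-\eta_t)u_t\le u_{t+1}\le u_t$. The martingale $Z_t=u_t+P'(w_t)$ starts at $0$, ends at $Z$, and has increments
$$(\tfrac12-a_i)\,\big(\phi(w_{t+1})-\phi(w_t)\big). \tag{11}$$
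The trajectory is unaffected by $\delta$ up to and including its first iterate beyond $1$, after which (11) vanishes. So $Z$ does not depend on $\delta$.

Since $P'\le\delta$, we have $u_t\ge u_m\ge Z-\delta$. Hence $\tilde w_j\ge(T_j-b)(Z-\delta)$. In later loops, the iterate moves left at speed $\delta$ for as long as it stays above $1+\delta$. If the bracket in (10) is positive, the iterate stays there and ends at or above $(T_j-b)Z-\delta(T_K-1)$. On that range, $P(x)-P^*\ge\delta(x-1-\delta)$. This proves (10), which is trivial when the bracket is nonpositive.

For a step counted in $Q$, we have $0\le w_t\le\frac12$ and $w_{t+1}\le1$. Its increment is thus $(\frac12-a_i)\eta_tu_t$, of absolute value at most $\eta_t/4$. Also $\mathbb Eu_t=-\mathbb EP'(w_t)\ge\frac14$.

The sum $Y$ of these increments therefore satisfies $\mathbb EY^2\ge Q/96$. Azuma's inequality gives $\mathbb EY^4\lesssim Q^2$. By Hölder's inequality,
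$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\gtrsim\sqrt Q.$$
Since $Y$ is a difference of two values of the martingale, $\mathbb E|Y|\le2\mathbb E|Z|=4\mathbb EZ_+$.

Finally, the increments of $\phi$ in (11) lie in $[0,\eta_t/2]$ and sum to at most $1$. This bounds $\mathbb EZ^2$. ∎

**Lemma A.4.** *For every schedule, every loop $j$ and every $b\in[T_{j-1},T_j]$,*
$$T_K\,\mathcal E\gtrsim1+Q\,(T_j-b)^2/b^2 .$$
*If the step-size is constant in loop $j$, then $T_K\mathcal E\gtrsim1+\ell_j^3/(mT_{j-1}^2)$.*

*Proof.* Lemma A.3(a), applied to $\mathrm{Ramp}(2T_K,1)$, gives $T_K\mathcal E\ge1/16$.

Put $D=(T_j-b)\,\mathbb EZ_+\gtrsim(T_j-b)\sqrt Q$. If $D<2$, the first claim already follows. Otherwise, take $\delta=D/(4T_K)$ in (10). Then $\mathbb E\Delta\ge D^2/(16T_K)$, and we divide by $b^2$.

For the second claim, take $b=T_{j-1}$. If $\ell_j\ge1$, then $Q\ge\ell_j/m$. If $\ell_j<1$, the claimed second term is at most $1$. ∎

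**Proof of Theorem 3.1, lower bound.** Apply Lemma A.4 with $j=1$ and $\ell_1=\eta m$.

For the averaged iterate, Lemma A.3(a) is unchanged. With $b=1$, the first loop satisfies $w_t\ge\eta t(Z-\delta)$. The proof of (10) then holds for the average, with $\ell_1/2$ in place of $T_1-b$.

A uniformly random restart truncates each loop independently of the samples. This only lowers $T_K$. With probability at least $\frac12$, the first loop keeps at least $m/2$ steps. So $D=\mathbb E[\ell_1Z_+]$ obeys the same lower bound up to a constant, and the same choice of $\delta$ applies. ∎

**Proof of Corollary 3.2.** With $y=\eta m^{2/3}$, the lower bound of Theorem 3.1 is
$$\frac{1+y^3}{1+yKm^{1/3}}\gtrsim\frac1{Km^{1/3}}.$$
The choice $y=1/32$ attains it. The cost is of order $K(n+m)\ge n^{2/3}Km^{1/3}$, and is at least $n$. Taking $m=n$ attains the stated complexity. ∎

**Lemma A.5.** *Let $\lambda\in\{\frac12,\frac23\}$ and $\rho\ge1$. Suppose $\ell_j\le\min\{m,(\rho m)^{1-\lambda}T_{j-1}^\lambda\}$ for all $j\le K$. Then*
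$$T_K\lesssim\rho\,m^{1-\lambda^K}\big(1+(K-K_\lambda)_+\big).$$

*Proof.* Put $A=\rho m$. We show by induction that $T_j\le64A^{1-\lambda^j}$ for $j\le\min\{K,K_\lambda\}$. In this range, $A^{\lambda^{j-1}-\lambda^j}\ge m^{\lambda^j/2}\ge\sqrt2$. So the bound for $j-1$ gives
$$T_j\le\big(64/\sqrt2+64^\lambda\big)A^{1-\lambda^j}\le64A^{1-\lambda^j}.$$
Each later loop adds at most $m$, and $m^{\lambda^K}<2$ for $K>K_\lambda$. ∎

**Proof of Theorem 3.3, lower bound.** Put $\rho=C_1T_K\mathcal E$ for a large universal $C_1$, so that $\rho\ge2$. It suffices to verify the hypothesis of Lemma A.5, because $T_K$ then cancels from its conclusion. For $\lambda=2/3$, the hypothesis is the second claim of Lemma A.4.

For $\lambda=1/2$, we need $\ell_j^2\le\rho mT_{j-1}$. This is clear if $\ell_j\le2T_{j-1}$, since $\ell_j\le m$.

Otherwise, let $J=\lceil T_{j-1}\rceil$. The steps of loop $j$ that start in $[T_{j-1},T_{j-1}+J]$ sum to at least $J$, so their squares sum to at least $J^2/m$. Hence one of the $J$ unit windows $[b,b+1]$ has $Q\ge T_{j-1}/m$. It also has $b\le2T_{j-1}$ and $T_j-b\ge\ell_j/2$. Lemma A.4 gives $T_K\mathcal E\gtrsim\ell_j^2/(mT_{j-1})$, as required. ∎

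**Proof of Theorem 3.4.** Let $T_*=1+Km$. Take one coordinate for each pair of powers of two $b\in[1,4T_*]$ and $\delta\in[1/(4T_*),1]$, and place the rescaled $\mathrm{Ramp}(b,\delta)$ on it. This separable problem has $L=1$ and $R^2\lesssim\log^2m$. Let $\Delta$ be its final gap.

A coordinate with $b\in[2T_K,4T_K)$ shows that $T_K\Delta\gtrsim1$ on every run.

Call loop $j$ *long* if $\ell_j\ge4T_{j-1}$. This is known at the start of the loop. For a long loop with step-size $\eta$, let $b$ be the power of two in $[T_{j-1},2T_{j-1})$. Then $Q\ge\lfloor1/\eta\rfloor\eta^2\ge\eta/2$.

By Lemma A.3(c) and the Paley–Zygmund inequality, $Z\ge\gamma\sqrt\eta$ with conditional probability at least $p$, for universal $\gamma,p\in(0,1)$. With probability at least $p^K$, this happens in every long loop. We work on this event.

For a long loop, put $D=\gamma(T_j-b)\sqrt\eta\le T_K$. If $D\ge2$, one of the coordinates with this $b$ has $\delta\in(D/(8T_K),D/(4T_K)]$. Since $Z$ does not depend on $\delta$, (10) gives $T_K\Delta\ge D^2/(32b^2)$. Therefore
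$$T_K\Delta\gtrsim1+\ell_j^3/(mT_{j-1}^2).$$
If $D<2$, or if the loop is not long, the second term is $O(1)$ and the same bound holds.

Apply Lemma A.5 to the realized run, with $\rho$ a large multiple of $T_K\Delta$. It gives $\Delta\gtrsim m^{-1+(2/3)^K}$. Finally, $K\le K_{2/3}$ implies $p^K\ge(\log_2m)^{-O(1)}$. Rescale to $R=1$. ∎

### A.4 Proof of Theorem 4.1

Let $\psi(0)=0$, with $\psi'(y)=\sin y$ for $|y|\le\pi/2$ and $\psi'(y)=\operatorname{sign}y$ otherwise. Then $\psi$ is convex and twice continuously differentiable, and $\psi'+\psi''\ge1$ on $[0,\infty)$. For $w=(x,y,z)$ and $0<\mu\le1$, set
$$f_2=\tfrac x2+\psi(y)+\tfrac\mu2z^2,\qquad f_1=f_2+2\psi(x+y)-2(x+y),\qquad\tilde w_0=(-4,2,0).$$
Both functions are convex and $5$-smooth. The minimizer $(0,\pi/6,0)$ is within distance $5$ of $\tilde w_0$. Every local step lies in $[c/5,c/\mu]$, and $v_0=(-\frac32,-1,0)$.

*The first loop.* Let $t_0=\lceil8/c\rceil$. With probability $2^{-t_0}$, the first $t_0$ samples all equal $2$. The gradient of $f_2$ is constant on the ray
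$$\big(-4+\tfrac32s,\ 2+s,\ 0\big),\qquad s\ge0.$$
So $v_t=v_0$ for $t\le t_0$, and the iterates follow this ray. At step $t_0$ we have $s\ge8/5$, hence $x+y\ge2$.

From there on, both gradients are constant on the ray and both Hessians have norm $\mu$. Thus $v_t=v_0$ and $\eta_t=c/\mu$ for $t_0\le t\le m$.

Under either restart rule, the restart index exceeds $t_0$ with probability at least $(m-t_0)/(m+1)\ge1/(t_0+2)$. In that case, $\tilde w_1$ lies on the ray and satisfies $x-y/2\ge c/\mu-5$.

*Later loops.* On $\Omega=\{x\ge2,\ y\ge0,\ z=0\}$, both gradients equal $(\frac12,\psi'(y),0)$. While the iterates stay in $\Omega$, a step is therefore
$$x^+=x-\eta/2,\qquad y^+=y-\eta\psi'(y).$$
The local rule ensures $\eta\psi''\le1$ along the step. So $\psi'(y^+)\ge0$, and hence $y^+\ge0$. It also gives
$$\eta\le\eta\psi'(y)+\eta\psi''(y)\le y-y^++1.$$
Thus $x-y/2$ decreases by at most $\frac12$ per step.

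For small $\mu$, induction shows that all iterates up to $\tilde w_K$ stay in $\Omega$, with $x\ge c/\mu-5-Km/2$. On $\Omega$, we have $\|\nabla P\|\ge\frac12$ and $P-P^*\ge x/2-O(1)$, uniformly in $\mu$. Taking $\mu$ small enough proves the theorem, with probability at least $2^{-t_0}/(t_0+2)$. ∎
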